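# A Short Proof that Beta Shapley Gives Optimal Subsampling Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Beta Shapley values a data point by averaging its marginal contributions with beta-binomial weights. Kwon and Zou (2022) state that subsampling in proportion to the norm of this value minimizes the asymptotic variance of a Hadamard differentiable estimator. Their proof rests on a four-step calculation with Gamma function asymptotics. We replace that calculation with one ratio and the divergence of the harmonic series. We also show that the printed theorem lacks a hypothesis: its proof takes for granted that rescaled marginal contributions converge, and without some such condition the conclusion is false. We prove the theorem under this convergence for the whole parameter range. For $\alpha>1/2$ we also prove it for every bounded Hadamard differentiable estimator, without assuming the convergence.

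## 1 Introduction

When a dataset is too large to use in full, one has to decide which points to keep. Data valuation methods such as Data Shapley (Ghorbani and Zou, 2019) suggest keeping valuable points with higher probability. The main theorem on Beta Shapley (Kwon and Zou, 2022, Theorem 4, formally Theorem 5) says that such a rule is asymptotically optimal.

The original argument has three parts. It asserts that rescaled marginal contributions converge to the influence function. It then shows that small cardinalities have negligible weight. Finally, it quotes an optimality theorem of Ting and Brochu (2018). Almost all of its length lies in the second part, which uses a telescoping sum of Beta functions, the Tricomi–Erdélyi expansion, Gautschi's inequality, and separate cases for $\beta=1$ and $\beta>1$.

**Our contributions** We prove the second part in a few lines, with no asymptotic expansions and no cases. We replace the quotation in the third part with a direct proof. The first part does not follow from Hadamard differentiability, and Proposition 4 shows that the formal theorem is false as printed. Theorem 2 therefore obtains its full conclusion under either of two added conditions. One is the convergence that the original proof uses. The other is a growth bound, together with $\alpha>1/2$. We also give an elementary proof of the other statistical theorem of Kwon and Zou, on the variance of marginal contributions.

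**Related works** The route through the influence function is that of Kwon and Zou. Tamine et al. (2026) find the leading term of the Shapley value for smooth functions of kernel mean embeddings. Liu et al. (2026) find limits of semivalues for smooth vector measure games. Both use derivatives away from the data distribution, while we use a derivative at that one point only. Croux (1998) showed that the rescaled effect of one observation on the median does not converge to its influence function.

Several of our tools are borrowed. The Bernoulli representation of semivalues is due to Owen (1972) and Dubey et al. (1981). The covariance identity in Appendix B.2 is standard in Boolean analysis (O'Donnell, 2014), and was applied to training data by Lin et al. (2022) and Saunshi et al. (2022). The coupling in Lemma 5 comes from Ting and Brochu (2018).

For the variance theorem, Kwon and Zou quote DiCiccio and Romano (2022). Bounds sharper than ours follow from the Hoeffding decomposition (Peng et al., 2022; Nikoo et al., 2026). We avoid that decomposition by combining the Hájek projection, the permutation averaging of Hoeffding (1963), and a design of the kind used for incomplete U-statistics (Blom, 1976; Miglioli and Awan, 2025).

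## 2 Preliminaries

Let $Z_1,Z_2,\dots$ be i.i.d. with law $P$, let $\mathcal D=(Z_1,\dots,Z_n)$, and let $[n]=\{1,\dots,n\}$. For $S\subseteq[n]$, we write $h(S)$ for a statistic computed from $(Z_i)_{i\in S}$, with $h(\emptyset)$ a constant. We abbreviate $S\cup\{i\}$ to $S\cup i$, and $\int f\,dP$ to $Pf$.

**Definition 1 (Beta Shapley).** The marginal contribution $\Delta_j(i;h)$ is the average of $h(S\cup i)-h(S)$ over all $S\subseteq[n]\setminus i$ of size $j-1$. For $\alpha,\beta>0$, let $\xi$ be the probability measure on $[0,1]$ with density proportional to $t^{\beta-1}(1-t)^{\alpha-1}$. The Beta$(\alpha,\beta)$-Shapley value is

$$
\psi_i(h)=\sum_{j=1}^n p_j\,\Delta_j(i;h),\qquad p_j=\binom{n-1}{j-1}b_j,\qquad b_j=\int_0^1t^{j-1}(1-t)^{n-j}\,d\xi(t).
$$

The weights $p_j$ depend on $n$ and sum to one. The identity $\mathrm B(x+1,y)/\mathrm B(x,y+1)=x/y$ for the Beta function gives

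$$
\frac{b_{j+1}}{b_j}=\frac{j+\beta-1}{n-j+\alpha-1},\qquad 1\le j<n. \tag{1}
$$

## 3 Variance of the marginal contribution

We begin with a single cardinality. Fix a point $z^*$ and a real utility $U$, and put $m=j-1$ and $N=n-1$. For $S\subseteq[N]$ of size $m$, let $f(S)$ be the change in $U$ when $z^*$ is added to $(Z_i)_{i\in S}$. The marginal contribution $\Delta_j$ of $z^*$ is the average of these $f(S)$. Set $\zeta_j=\operatorname{Var}f([m])$, assumed finite, and $\zeta_1=\operatorname{Var}\mathbb E[f([m])\mid Z_1]$.

**Theorem 1 (Variance of the marginal contribution).** *If $m\ge1$ and $2m^2\le N$, then*

$$
0\le \operatorname{Var}\Delta_j-\frac{m^2\zeta_1}{N}\le\frac{16m^3\zeta_j}{N^2}.
$$

*In particular, if $j\to\infty$, $j=o(n^{1/2})$ and $\zeta_j/(j\zeta_1)$ is bounded, then $(j^2\zeta_1/n)^{-1}\operatorname{Var}\Delta_j\to1$.*

The last assertion is Theorem 1 of Kwon and Zou (2022), which concerns diverging cardinality. For fixed $j$ and $\zeta_1>0$, the inequality shows that the limit is $(1-1/j)^2$.

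## 4 Optimal subsampling with Beta Shapley

### 4.1 The main theorem

Let $h$ be an $\mathbb R^d$-valued functional, and let $h(S)$ be its value at the empirical distribution of $(Z_i)_{i\in S}$. We assume that $h$ is Hadamard differentiable at $P$ for the supremum norm $\|\cdot\|_{\mathcal F}$ over a Donsker class. Its influence function is $I$, and we write $I_i=I(Z_i)$. Appendix A spells out these conventions.

Given probabilities $\lambda_i$ computed from $\mathcal D$, keep point $i$ when $V_i\le\lambda_i$. Here the $V_i$ are i.i.d. uniform on $[0,1]$ and independent of the data. The subsample estimator is $h(\mathbb P_n^\lambda)$, where

$$
\mathbb P_n^\lambda=\frac1n\sum_{i=1}^nW_i\delta_{Z_i},\qquad W_i=\frac{\mathbf 1\{V_i\le\lambda_i\}}{\lambda_i}.
$$

Fix $0<c_2\le c_1\le1$. A *design* is a measurable function $q$ with values in $[c_2,1]$ and $Pq=c_1$. With $\lambda_i=q(Z_i)$, the estimator has asymptotic covariance $\nu^q=P(II^\top/q)$, as Lemma 5 confirms.

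We use either of the following conditions.

**(A)** There are finite numbers $e_j\to0$ such that $\mathbb E\|j\Delta_j(1;h)-I_1\|\le e_j$ for all $n\ge j$.

**(B)** We have $\alpha>1/2$, and there is $C$ such that $\|h(\mu)\|\le C(1+\|\mu-P\|_{\mathcal F})$ for every empirical distribution $\mu$.

Condition (A) is a precise form of the assertion $j\Delta_j\to I$ in the original proof. The bound in (B) holds whenever $h$ is bounded, for example for an M-estimator with a compact parameter space.

**Theorem 2 (Optimal subsampling).** *Let $\alpha>0$ and $\beta\ge1$. Let $h$ be Hadamard differentiable at $P$, and assume (A) or (B). Suppose that, with probability tending to one, the weights*

$$
\lambda_i=\frac{c_1\|\psi_i(h)\|}{n^{-1}\sum_{k=1}^n\|\psi_k(h)\|}
$$

*are defined and all lie in $[c_2,1]$. Then*

$$
\sqrt n\,\{h(\mathbb P_n^\lambda)-h(P)\}\rightsquigarrow\mathcal N(0,\nu),\qquad \operatorname{Tr}\nu=\min_{q\text{ a design}}\operatorname{Tr}\nu^q=\frac{(P\|I\|)^2}{c_1}.
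$$

The assumption on the $\lambda_i$ follows from the requirement of Kwon and Zou that they be the values of a design at the data points. The parameter range is that of their formal theorem and its proof; their informal version prints $\alpha\ge1$ in place of $\beta\ge1$.

The main step is the following limit, in which $\gamma_n=\sum_{j=1}^np_j/j$.

**Proposition 3.** *Let $\alpha>0$ and $\beta\ge1$, and assume (A) or (B). Then $\mathbb E\|\psi_1(h)/\gamma_n-I_1\|\to0$.*

The reason is simple. When $\beta\ge1$, each weight $p_{j+1}$ is asymptotically at least $p_j$. Since $\sum 1/j$ diverges, no fixed cardinality can keep a positive share of $\gamma_n$.

### 4.2 Differentiability alone is not enough

Hadamard differentiability constrains $h$ only near $P$. Beta Shapley evaluates $h$ on every subset, including very unrepresentative ones.

**Proposition 4.** *There are $P$, $c_1$, $c_2$ and a functional $h$, continuous and linear near $P$, with the following property. For every $\alpha,\beta>0$, the weights of Theorem 2 almost surely lie in $[c_2,1]$ for all large $n$, but the asymptotic variance is $4$, while the minimum over designs is $32/9$.*

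Thus the clause "assume (A) or (B)" cannot be deleted from Theorem 2 for any parameter pair.

## 5 Concluding remarks

The optimality of Beta Shapley weights does not depend on the growth rate of the normalizing constant $\gamma_n$. It is enough to compare consecutive weights. For $\alpha>1/2$, which includes every Beta Shapley value in the experiments of Kwon and Zou, Hadamard differentiability and boundedness are sufficient regularity. For $\alpha\le1/2$ we have proved the theorem only under (A).

## References

- Blom, G. (1976). Some properties of incomplete U-statistics. *Biometrika* 63, 573–580.
- Croux, C. (1998). Limit behavior of the empirical influence function of the median. *Statist. Probab. Lett.* 37, 331–340.
- DiCiccio, C. and Romano, J. (2022). CLT for U-statistics with growing dimension. *Statist. Sinica* 32, 323–344.
- Dubey, P., Neyman, A. and Weber, R. J. (1981). Value theory without efficiency. *Math. Oper. Res.* 6, 122–128.
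- Ghorbani, A. and Zou, J. (2019). Data Shapley: equitable valuation of data for machine learning. *ICML*.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.
- Kwon, Y. and Zou, J. (2022). Beta Shapley: a unified and noise-reduced data valuation framework for machine learning. *AISTATS*. arXiv:2110.14049.
- Lin, J. et al. (2022). Measuring the effect of training data on deep learning predictions via randomized experiments. arXiv:2206.10013.
- Liu, Z., Lee, K., Zhang, Y. and Tang, W. (2026). Shapley density: a population approach to data valuation. arXiv:2612.09480.
- Miglioli, C. and Awan, J. (2025). Incomplete U-statistics of equireplicate designs: Berry–Esseen bound and efficient construction. arXiv:2510.20755.
- Nikoo, K., Zhang, L. and Leung, D. (2026). Sharp upper and lower bounds on the variance of U-statistics. arXiv:2611.01690.
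- O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.
- Owen, G. (1972). Multilinear extensions of games. *Management Science* 18, 64–79.
- Peng, W., Coleman, T. and Mentch, L. (2022). Rates of convergence for random forests via generalized U-statistics. *Electron. J. Stat.* 16, 232–292.
- Saunshi, N. et al. (2022). Understanding influence functions and datamodels via harmonic analysis. arXiv:2210.01072.
- Tamine, M., Heymann, B., Vono, M. and Loiseau, P. (2026). An asymptotic analysis of the Shapley value for dataset valuation. arXiv:2607.03374.
- Ting, D. and Brochu, E. (2018). Optimal subsampling with influence functions. *NeurIPS*. arXiv:1709.01716.
- van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
- van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

# Appendix

Appendix A fixes the setting of Section 4 and states the textbook facts that we use. Appendix B contains the proofs.

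## A Details on Theorem 2

We work in the framework of Ting and Brochu (2018), on which the original theorem is built. The class $\mathcal F$ is $P$-Donsker with $\sup_{f\in\mathcal F}|Pf|<\infty$. Measures are viewed as elements of $\ell^\infty(\mathcal F)$, and $h$ is defined at $P$ and at finitely supported nonnegative measures. All statistics and suprema are taken to be measurable.

Hadamard differentiability means that there is a continuous linear map $h'$ such that

$$
\frac{h(P+s_ku_k)-h(P)}{s_k}\to h'(u)
$$

whenever $0<s_k\to0$, $u_k\to u$, and $P+s_ku_k$ lies in the domain of $h$.

The influence function satisfies $PI=0$, $P\|I\|^2<\infty$, and $h'(\mu-P)=\int I\,d\mu$ for finitely supported $\mu$. This is the convention behind the formula for $\nu^q$. It fits M-estimators, which do not change when $\mu$ is rescaled. We normalize by $\sqrt n$; using $\sqrt{n/c_1}$ instead would divide every covariance by $c_1$.

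Write $\mathbb G_k=k^{-1/2}\sum_{i\le k}(\delta_{Z_i}-P)$ and $\mathcal F_\delta=\{f-g:f,g\in\mathcal F,\ P(f-g)^2<\delta^2\}$.

**(F1) Delta method.** If $\sqrt n(\mu_n-P)$ is asymptotically tight, then $h(\mu_n)-h(P)=h'(\mu_n-P)+o_p(n^{-1/2})$. This is Theorem 20.8 of van der Vaart (1998), applied along weakly convergent subsequences.

**(F2) Donsker classes.** The class $\mathcal F$ is totally bounded in $L^2(P)$, and $\sup_k\mathbb E\|\mathbb G_k\|_{\mathcal F}^{3/2}<\infty$. For independent symmetric signs $\varepsilon_i$, independent of the data,

$$
\lim_{\delta\to0}\limsup_{n\to\infty}\mathbb E\Big\|n^{-1/2}\sum_{i\le n}\varepsilon_i\delta_{Z_i}\Big\|_{\mathcal F_\delta}=0 .
$$

See van der Vaart and Wellner (1996, Section 2.3, especially Lemmas 2.3.6 and 2.3.11).

**(F3) Tightness.** A sequence of processes is asymptotically tight if its marginals are tight and it is asymptotically equicontinuous in probability for a totally bounded semimetric (van der Vaart and Wellner, 1996, Theorem 1.5.7).

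## B Proofs

### B.1 Proof of Theorem 1

We may assume $\mathbb Ef(S)=0$. Put $g(Z_1)=\mathbb E[f([m])\mid Z_1]$ and $r(S)=f(S)-\sum_{i\in S}g(Z_i)$. Then $\mathbb E[r(S)\mid Z_i]=0$ for every $i$, so $\mathbb Er(S)^2\le\zeta_j$. If $\bar r$ is the average of $r(S)$ over all $m$-subsets, then

$$
\Delta_j=\frac mN\sum_{i\le N}g(Z_i)+\bar r,\qquad \operatorname{Var}\Delta_j=\frac{m^2\zeta_1}N+\mathbb E\bar r^{\,2}.
$$

If $S\cap S'\subseteq\{i\}$, then $r(S)$ and $r(S')$ are independent and centered given $Z_i$, hence orthogonal.

Let $a=\lfloor N/(2m^2)\rfloor\ge N/(4m^2)$, and identify the grid $[m]\times[2am]$ with a subset of $[N]$. The $a^2m$ lines

$$
\{(x,ux+v):x\in[m]\},\qquad u\in\{0,\dots,a-1\},\quad v\in[am],
$$

lie in the grid and meet pairwise in at most one point. The average of $r$ over these lines therefore has second moment at most $\zeta_j/(a^2m)$. Averaging it over all permutations of $[N]$ gives $\bar r$. By Jensen's inequality,

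$$
\mathbb E\bar r^{\,2}\le\frac{\zeta_j}{a^2m}\le\frac{16m^3\zeta_j}{N^2}.
$$

Relative to $m^2\zeta_1/N$, this error is at most $16(j^2/N)\,\zeta_j/(j\zeta_1)$. The limit follows. ∎

### B.2 Proof of Proposition 3

**Proof under (A).** Fix $j$ and let $n\to\infty$. By (1),

$$
\frac{p_{j+1}}{p_j}=\frac{n-j}{j}\cdot\frac{j+\beta-1}{n-j+\alpha-1}\longrightarrow\frac{j+\beta-1}{j}\ge1 .
$$

Hence $\lim_n p_k/p_j\ge1$ for each fixed $k\ge j$, and

$$
\liminf_{n\to\infty}\frac{\gamma_n}{p_j}\ge\sum_{k\ge j}\frac1k=\infty. \tag{2}
$$

The numbers $p_j/(j\gamma_n)$ sum to one. So, for each fixed $M$,

$$
\mathbb E\Big\|\frac{\psi_1(h)}{\gamma_n}-I_1\Big\|\le\sum_{j=1}^n\frac{p_j}{j\gamma_n}\,e_j\le o(1)+\sup_{j>M}e_j .
$$

Let $M\to\infty$. ∎

These lines replace the evaluation of the normalizing constant and all four steps of the original proof. The next argument has no counterpart there. It is needed only to dispense with (A).

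**Proof under (B).** Working coordinatewise, take $d=1$. Write

$$
h(S)=h(P)+L(S)+r(S),
$$

where $L(S)$ is the average of $I_i$ over $S$ and $L(\emptyset)=0$. If $1\notin S$ and $|S|=j-1$, then

$$
j\{L(S\cup1)-L(S)\}-I_1=-L(S).
$$

This tends to zero in $L^1$ as $j\to\infty$, so $L$ satisfies (A). The constant $h(P)$ has value zero. It remains to prove $\mathbb E|\psi_1(r)|=o(\gamma_n)$.

[Step 1] *The remainder is small.* There is $C'$ such that $|h(\mu)-h(P)|\le C'\|\mu-P\|_{\mathcal F}$ for all empirical distributions $\mu$. Otherwise, choose $\mu_k$ with $|h(\mu_k)-h(P)|>k^2d_k$, where $d_k=\|\mu_k-P\|_{\mathcal F}>0$. The growth bound forces $d_k=O(k^{-2})$. With $s_k=kd_k\to0$, we get $(\mu_k-P)/s_k\to0$ but $|h(\mu_k)-h(P)|/s_k>k$. This contradicts differentiability.

Consequently $\sqrt k\,|r([k])|\le C'\|\mathbb G_k\|_{\mathcal F}+|\mathbb G_kI|$, which is bounded in $L^{3/2}$ by (F2). By (F1), $\sqrt k\,r([k])\to0$ in probability. Uniform integrability now gives

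$$
\sup_{k\ge0}\mathbb E|r([k])|^{4/3}<\infty,\qquad \mathbb E|r([k])|^{4/3}=o(k^{-2/3}). \tag{3}
$$

[Step 2] *Averaging over subsets gains a square root.* Fix $0<t<1$. Let $S$ contain each index independently with probability $t$, independently of the data. Put

$$
R_i(t)=\mathbb E[r(S\cup i)-r(S\setminus i)\mid\mathcal D],\qquad\text{so that}\qquad \psi_i(r)=\int_0^1R_i(t)\,d\xi(t).
$$

By (3), $\mathbb E|R_1(t)|$ is bounded by a constant $C''$ that does not depend on $n$ or $t$. In the rest of this step, $o(\cdot)$ refers to $nt\to\infty$ and is otherwise uniform in $n$ and $t$.

Chebyshev's inequality gives $\Pr(|S|<nt/2)\le4/(nt)$. With (3), this shows that $r(S)$, $r(S\cup1)$ and $r(S\setminus1)$ all have $L^{4/3}$ norm $o((nt)^{-1/2})$. Writing $v=nt(1-t)$, we claim that

$$
\mathbb E|R_1(t)|\le\frac{o((nt)^{-1/2})}{\sqrt v}=\frac{o(1)}{nt\sqrt{1-t}}. \tag{4}
$$

If $v\le1$, this follows from the triangle inequality. If $v>1$, let $X_i=\mathbf 1\{i\in S\}-t$ and $Y=\sum_i\operatorname{sign}(R_i(t))X_i$. Conditioning on $X_i$ gives the covariance identity

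$$
\mathbb E[r(S)X_i\mid\mathcal D]=t(1-t)R_i(t).
$$

The signs in $Y$ depend only on $\mathcal D$, so $\mathbb EY^4\le3v^2+v\le4v^2$. Exchangeability and Hölder's inequality yield

$$
v\,\mathbb E|R_1(t)|=\mathbb E[r(S)Y]\le\|r(S)\|_{L^{4/3}}\sqrt{2v},
$$

which proves (4).

[Step 3] *Integration.* Given $\epsilon>0$, (4) provides $M\ge1$ such that, for $n>2M$,

$$
\mathbb E|\psi_1(r)|\le C''\,\xi[0,M/n]+\epsilon\int_{1/n}^1\frac{d\xi(t)}{nt\sqrt{1-t}} .
$$

The first term is $o(\gamma_n)$ by (2), because $p_1\ge(1-M/n)^{n-1}\xi[0,M/n]$. For the second, Jensen's inequality gives

$$
\gamma_n=\int_0^1\mathbb E\frac1{|S\cup1|}\,d\xi(t)\ge\int_0^1\frac{d\xi(t)}{1+nt}\ge\frac1{1+n}.
$$

So the integral over $[1/n,1/2]$ is at most $2\sqrt2\,\gamma_n$. The integral over $[1/2,1]$ is $O(1/n)=O(\gamma_n)$, since $\alpha>1/2$. As $\epsilon$ is arbitrary, $\mathbb E|\psi_1(r)|=o(\gamma_n)$. ∎

### B.3 Proof of Theorem 2

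The following lemma allows each sampling probability to depend on the whole dataset.

**Lemma 5.** *Let $\lambda_i\in[c_2,1]$ be functions of $\mathcal D$ such that the pairs $(Z_i,\lambda_i)$ are exchangeable. Let $q$ be a design with $\{\lambda_1-q(Z_1)\}I_1\to0$ in probability. Then $\sqrt n\{h(\mathbb P_n^\lambda)-h(P)\}\rightsquigarrow\mathcal N(0,\nu^q)$.*

*Proof.* Write $\sqrt n(\mathbb P_n^\lambda-P)=\mathbb G_n+H_n$, where $H_n=n^{-1/2}\sum_i(W_i-1)\delta_{Z_i}$. Given $\mathcal D$, the variables $W_i-1$ are independent, centered, and bounded by $1/c_2$. Any such variable is a conditional expectation of $\varepsilon_i/c_2$ for a symmetric sign $\varepsilon_i$. By Jensen's inequality,

$$
\mathbb E\|H_n\|_{\mathcal F_\delta}\le\frac1{c_2}\,\mathbb E\Big\|n^{-1/2}\sum_i\varepsilon_i\delta_{Z_i}\Big\|_{\mathcal F_\delta}.
$$

Also $\mathbb E(H_nf)^2\le Pf^2/c_2^2$. By (F2) and (F3), $\mathbb G_n+H_n$ is asymptotically tight, and (F1) gives

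$$
\sqrt n\{h(\mathbb P_n^\lambda)-h(P)\}=n^{-1/2}\sum_iW_iI_i+o_p(1).
$$

Put $W_i^*=\mathbf 1\{V_i\le q(Z_i)\}/q(Z_i)$. Given $\mathcal D$, the differences $W_i-W_i^*$ are independent and centered, with variances $|1/\lambda_i-1/q(Z_i)|$. By dominated convergence,

$$
\mathbb E\Big\|n^{-1/2}\sum_i(W_i-W_i^*)I_i\Big\|^2=\mathbb E\Big[\Big|\frac1{\lambda_1}-\frac1{q(Z_1)}\Big|\,\|I_1\|^2\Big]\to0 .
$$

The vectors $W_i^*I_i$ are i.i.d. with mean zero and covariance $\nu^q$. The central limit theorem finishes the proof. ∎

*Proof of Theorem 2.* On the event that the weights are undefined or not all in $[c_2,1]$, reset them all to $c_1$. This event has vanishing probability, so the limit law is unaffected. If $I=0$ almost everywhere, apply Lemma 5 with $q\equiv c_1$.

Otherwise, Proposition 3, exchangeability and the law of large numbers give $n^{-1}\sum_k\|\psi_k(h)\|/\gamma_n\to P\|I\|$ in probability. Hence

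$$
\lambda_1\to q_*(Z_1)\ \text{ in probability},\qquad q_*=\frac{c_1\|I\|}{P\|I\|}.
$$

Since $\lambda_1\in[c_2,1]$, the function $q_*$ is a design after modification on a null set. Lemma 5 gives the normal limit with $\nu=\nu^{q_*}$. For every design $q$, the Cauchy–Schwarz inequality gives

$$
c_1\operatorname{Tr}\nu^q=Pq\cdot P\big(\|I\|^2/q\big)\ge(P\|I\|)^2,
$$

with equality at $q=q_*$. ∎

### B.4 Proof of Proposition 4

Let $P$ be uniform on $[0,1]$, let $\mathcal F=\{\mathbf 1_{[0,x]}:0\le x\le1\}$, and take $c_1=1/2$ and $c_2=1/4$. Put $I=3\cdot\mathbf 1_{[0,1/3]}-1$ and

$$
h(\mu)=\int I\,d\mu+
\begin{cases}
e^{k^3}&\text{if $\mu$ consists of exactly $k\ge1$ atoms, all in $[0,1/2]$,}\\
0&\text{otherwise.}
\end{cases}
$$

A measure of mass $a$ supported on $[0,1/2]$ is at distance at least $\max(|a-1/2|,|a-1|)\ge1/4$ from $P$. Thus $h$ is continuous and linear near $P$, with influence function $I$.

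Let $T=\{i\in[n]:Z_i\le1/2\}$ and $K=|T|$. Almost surely the data points are distinct and $K/n\to1/2$. We have $h(T)=e^{K^3}+O(1)$, while $|h(S)|\le2+e^{(K-1)^3}$ for every other subset $S$. The set $T$ occurs exactly once in the sum defining $\psi_i(h)$, so uniformly in $i$,

$$
\psi_i(h)=O\big(e^{(K-1)^3}\big)+
\begin{cases}
b_Ke^{K^3},&i\in T,\\
-b_{K+1}e^{K^3},&i\notin T.
\end{cases}
$$

Every $b_j$ is at least $3^{-n}\xi[1/3,2/3]$, and $e^{(K-1)^3-K^3}\le e^{-K^2}$. The error term is therefore negligible. By (1), $b_{K+1}/b_K\to1$. It follows that $\max_i|\lambda_i-1/2|\to0$ almost surely, so the weights eventually lie in $[1/4,1]$.

Reset the weights on the exceptional event as in the proof of Theorem 2. Lemma 5 with $q\equiv1/2$ then gives asymptotic variance $2PI^2=4$. On the other hand, $q_*=3|I|/8$ takes the values $3/4$ and $3/8$ and is a design. It attains the Cauchy–Schwarz bound $2(P|I|)^2=32/9$. ∎
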